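# Distributed estimation of support vector machines with the optimal number of communication rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Newton-type methods reproduce the pooled support vector machine in a few rounds of communication, provided that the data have a smooth density. Without such conditions, the number of rounds that is needed has remained unknown. We determine it for $n$ independent observations in dimension $p$, with messages of $p\cdot\mathrm{polylog}(n)$ bits and predictors that are low-dimensional or sparse. For the least favorable number of machines, $(1+o(1))\log_2\min(p,\log n)$ rounds are necessary and sufficient for the pooled rate $n^{-1/2}$. When the dimension is at least polylogarithmic in $n$, we also find the minimax excess risk, up to logarithmic factors, for every number of rounds, every number of machines and every larger message size. The difficulty is not monotone in the number of machines, and it peaks near $(n/p)^{1/2}$. The lower bound applies to arbitrary protocols and uses only the hinge loss.

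**Key Words:** Communication complexity; Distributed estimation; Minimax rate; Round elimination; Support vector machine

## 1 Introduction

For a classification problem with a label $Y\in\{-1,1\}$ and a $p\times1$ predictor $X$, the linear support vector machine (Cortes and Vapnik, 1995) seeks a vector $\theta$ of bounded norm with small hinge risk
$$L(\theta)=E(1-YX^{\top}\theta)^+ .$$
With $n$ independent observations of bounded norm, the best excess risk that can be guaranteed for all distributions has order $n^{-1/2}$. Suppose that the observations are stored on $k$ machines, with $m=n/k$ on each. A basic question of distributed learning (Shamir and Srebro, 2014) is how often the machines must communicate to keep this rate.

For smooth losses many methods are available. They include one-shot averaging (Zhang et al., 2013) and methods that correct a local objective by the global gradient (Shamir et al., 2014; Jordan et al., 2019; Hendrikx et al., 2020). For the check loss and the hinge loss, Chen et al. (2019) and Wang et al. (2019) combined smoothing with Newton steps. Their estimators are efficient after about $\log\log n$ rounds in which $p\times p$ matrices are exchanged. The analysis requires a smooth density and a nonsingular population Hessian. For arbitrary distributions, the guarantees that we know of take of order $p\log n$ rounds with cutting planes (Tsitsiklis and Luo, 1987), or a power of $n$ with gradient methods (Duchi et al., 2012).

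Existing lower bounds restrict the protocol. Arjevani and Shamir (2015) and Lee et al. (2015) limit the operations that a machine may perform. Woodworth et al. (2021) and Novoselov et al. (2026) work with gradient oracles. For unrestricted protocols, Arjevani and Shamir (2015) and Salehkaleybar et al. (2021) treat a single round. Arjevani and Shamir asked for multi-round lower bounds free of structural assumptions. They also left open what can be attained for non-smooth losses when the local objectives are similar.

We answer both questions for the support vector machine with independent, identically distributed data. This problem has a feature that oracle models omit: an observation has a short description, so a machine can transmit whichever observations it considers most useful. As a result, the minimax risk depends on the message size and on the number of machines, as well as on the number of rounds.

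We give two estimators and a lower bound. The first estimator samples from a gradient-corrected pilot objective at a decreasing temperature, and reaches the pooled rate in $\log_2\log n$ rounds. The second stratifies the pilot sample, and needs only $\log_2p+O(1)$ rounds however large $n$ is. The lower bound shows that the smaller of these two counts is optimal, including its leading constant.

As an illustration, let the dimension and the message size be suitable powers of $\log n$, and let $k=n^\alpha$. Two rounds suffice if $\alpha<3/7$ or $\alpha>3/5$, and they fail in between. Each further round roughly halves this window, which shrinks to $\alpha=1/2$.

## 2 Distributed support vector machines revisited

Write $Z=YX$ and $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le1\}$. We assume only that $\|Z\|\le4$ and that $Z$ has at most $s$ nonzero coordinates. The choice $s=p$ imposes no sparsity. The constant 4 is a normalization; it must exceed one, since otherwise the loss is linear on $\Theta$. Throughout, $p\le n$, $n\ge8$, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants.

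Machine 1 is the center. In each round it broadcasts a message, and the other machines reply simultaneously with $B$ bits each. After $r$ rounds the center outputs $\hat\theta\in\Theta$. Computation, randomization, reuse of data and the length of the broadcast are unrestricted. Our estimators broadcast only $O(p\log n)$ bits. The minimax excess risk is
$$R_r=\inf_{\text{protocols}}\ \sup_{\text{laws of }Z}\ \{EL(\hat\theta)-\min_\Theta L\}.$$

Stochastic gradient descent at the center gives $R_0\le Cm^{-1/2}$. In the other direction,
$$R_r\ge cn^{-1/2}\quad\text{for every }r. \tag{1}$$
This is Le Cam's two-point bound, applied to $Z=\pm(1,0,\ldots,0)^\top$ with a bias of order $n^{-1/2}$.

The rates between these extremes are described by
$$\varepsilon_r(N)=m^{-1/2}\Big(\frac{\sqrt{pm}}{N}\Big)^{1-2^{-r}}. \tag{2}$$
Here $N$ will be, up to logarithmic factors, the number of observations that the center holds or can receive in one round. Equivalently, $\varepsilon_0=m^{-1/2}$ and $\varepsilon_t^2=\varepsilon_{t-1}\sqrt p/N$.

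## 3 Pilot-based distributed estimation

Replace the hinge by its smooth version $H(x)=\max_{0\le\alpha\le1}\{\alpha x-\alpha^2/(2n)\}$. Put $f_z(\theta)=H(1-z^\top\theta)$ and $F=Ef_Z$. Given the current estimate $\theta'$, define the nonnegative convex remainder
$$D_z(\theta)=f_z(\theta)-f_z(\theta')-\nabla f_z(\theta')^\top(\theta-\theta').$$
Up to a constant, $F(\theta)=\nabla F(\theta')^\top\theta+ED_Z(\theta)$. Averaging local gradients gives an accurate estimate $g$ of $\nabla F(\theta')$. The remainder is estimated from a pilot sample $z_1,z_2,\ldots$ with weights $w_i$. The pilot consists of observations held by the center, together with at most $b$ observations from each other machine.

The center draws its next estimate from the density on $\Theta$ proportional to
$$\exp\Big[-\lambda\Big\{\sum_iw_iD_{z_i}(\theta)+e^{-2\kappa}g^\top\theta\Big\}-\frac p2\|\theta\|^2\Big],\qquad \lambda=\frac{\kappa}{2w\gamma\sqrt{\log n}}. \tag{3}$$
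Here $w=\max(1/n,\max_iw_i)$, and $\kappa\in(0,1]$ depends on the round. In this section the weights are equal and sum to one, and $\gamma=8/\sqrt p$. Section 7.1 gives the full procedure.

The gradient correction comes from Shamir et al. (2014) and Jordan et al. (2019). The sampling step is a regularized exponential mechanism (Gopi et al., 2022). A square-root recursion like (2) appears for smooth finite sums in Song et al. (2020). In (3), sampling and the damping factor $e^{-2\kappa}$ together make the gradient at the new estimate useful for the next round, although the risk need have no curvature.

**Theorem 1.** *Let $b\ge p\log n$ be an integer, $N=m+kb$ and $B\ge Cbs\log n$. For every $r\ge1$,*
$$R_r\le C\big\{n^{-1/2}+\varepsilon_r(N/\sqrt{\log n})\big\}.$$
*In particular, $R_r\le Cn^{-1/2}$ when $r\ge\log_2\log n$.*

The last assertion holds for every split because $m+kb\ge2\sqrt{nb}$. If there are few machines, the center already holds a large pilot sample. If there are many, it can collect one.

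## 4 Stratified distributed estimation

In low dimension the pilot can be made more accurate. Put $h=30n^{-1/\{8(p+1)\}}$. By the usual volume bound, the ball of radius 5 in $\mathbb R^{p+1}$ has a partition into $K\le n^{1/8}$ cells of diameter at most $h$. We assign $z$ to a stratum according to the cell that contains
$$\big(z,\ H'(1-z^\top\theta')\big).$$
Because of the last coordinate, $D_z$ varies by at most $7h$ within a stratum, even near the margin.

The machines are divided among the strata, and each group estimates the probability of its own stratum. The center weights the pilot by these estimates and uses (3) with $\gamma=7h$. Stratification was used for a similar purpose in the approximation of zonoids by Bourgain and Lindenstrauss (1988).

**Theorem 2.** *If $B\ge Cps(\log n)^5$ and $r\ge4+\log_2\min(p,\log n)$, then $R_r\le C_*n^{-1/2}$ for an absolute constant $C_*$.*

Thus in fixed dimension a bounded number of rounds suffices, for every distribution and every number of machines.

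## 5 Lower bounds for arbitrary protocols

**Theorem 3.** *Let $r\ge1$ and $B\ge p$. Let $\ell$ be an integer such that $1\le\ell\le\log n$, $\ell+3\le s$ and $(r+1)(\ell+1)<p$. Then*
$$R_r\ge cn^{-1/2}+c\,(n^{1/\ell}\log n)^{-C}\,\varepsilon_r(m+kB).$$

Suppose that $s\ge\log n+3$, $p\ge2(\log n)^2$ and $B\ge Cps(\log n)^2$. Take $\ell=\lfloor\log n\rfloor$ when $r\le\log_2\log n$, and use (1) for larger $r$. Theorems 1 and 3 then show that $R_r$ equals
$$n^{-1/2}+m^{-1/2}\Big(\frac{\sqrt{pm}}{m+kB}\Big)^{1-2^{-r}}$$
up to a factor $s(\log n)^C$. This determines the rate when $s$ is polylogarithmic. For dense predictors of large dimension the factor $s=p$ is a real gap, which we do not close.

The hard distribution hides a chain of keys $v_1,\ldots,v_{r+1}$ in the minimizer. Observations of level $t$ carry a weak signal about $v_t$. The preceding key determines which of them are informative, and with which sign. Once $v_{t-1}$ is known, the machines can add up the signal. Until then, a message is essentially no more useful than randomly chosen observations of the same total length.

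The chain is a statistical form of pointer chasing (Nisan and Wigderson, 1993). Nearly orthogonal likelihood ratios were used in communication lower bounds by Dagan and Shamir (2018). Our passage from sub-Gaussian bounds to information bounds follows Barnes et al. (2020) and Acharya et al. (2023).

## 6 The number of rounds

Let $r^*$ be the smallest $r$ such that $R_r\le C_*n^{-1/2}$ for every factorization $n=km$.

**Corollary 1.** *Let $n$ be a power of two, $2\le p\le\sqrt n$ and $q=\min(p,\log n)$. Suppose that $s\ge q$ and $Cps(\log n)^5\le B\le p(\log n)^a$ for a constant $a$. Then*
$$\log_2q-\log_2\log_2q-C_a\le r^*\le\log_2q+5,$$
*where $C_a$ depends only on $a$.*

This covers dense predictors of fixed or polylogarithmic dimension, and sparse predictors of much larger dimension. The next result identifies the difficult splits.

**Corollary 2.** *Let $s\ge\log n+3$, $p\ge2(\log n)^2$ and $Cps(\log n)^2\le B=n^{o(1)}$. Fix $r\ge1$, and let $k=n^{\alpha+o(1)}$ with $0<\alpha<1$. If*
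$$\frac{2^r-1}{2^{r+1}-1}<\alpha<\frac{2^r-1}{2^{r+1}-3},$$
*then $n^{1/2}R_r$ grows at least as a positive power of $n$. If $\alpha$ lies outside the closure of this interval, then $R_r=O(n^{-1/2})$.*

*Table 1. Exponents $\alpha$ for which $r$ rounds are insufficient.*

| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha$ | $(1/3,\,1)$ | $(3/7,\,3/5)$ | $(7/15,\,7/13)$ | $(15/31,\,15/29)$ |

## 7 Appendix

### 7.1 Algorithms

The procedure is used when $b<m$ and $2^r\le m/16$. Its input includes a number $\bar\varepsilon\le m^{-1/2}$. Set $\kappa_t=c_0(\bar\varepsilon\sqrt m)^{2^{-t}}$, where the constant $c_0\le1$ is chosen below.

1. For each round $t$, each machine reserves three fresh batches of size $m_t=\lfloor2^{t-r}m/16\rfloor$. Then $m_t\ge2^{t-r}m/32$, and at most half of the data are used.
2. The center runs projected stochastic gradient descent on its remaining data. It takes a uniformly chosen iterate as $\theta_0$.
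3. For $t=1,\ldots,r$:
   - The center broadcasts $\theta'=\theta_{t-1}$.
   - Each machine reports the mean of $\nabla f_z(\theta')$ over its first batch. The average of these reports is $g$.
   - The pilot consists of the center's second batch and $\min(b,m_t)$ observations from each other second batch. Its size satisfies $N_t\ge2^{t-r}N/64$.
   - *Stratified version only.* Each stratum $j$ is assigned $\lfloor k/K\rfloor$ machines. Each of these reports how many observations of its third batch lie in stratum $j$, and sends the first such observation. Let $\hat\pi_j$ be the resulting relative frequency. If $\hat\pi_j>0$, the first observation sent is added to the pilot. The pilot observations in stratum $j$ share the weight $\hat\pi_j$ equally.
   - The center draws $\theta_t$ from (3).
4. The output is $\theta_r$.

### 7.2 Conventions and standard inequalities

In the upper bounds, all observations are first rounded coordinatewise toward zero to multiples of $n^{-3}$. Gradients and estimates are rounded in the same way. An observation then takes $O(s\log n)$ bits. We write $P$ for the law of a rounded observation and define $F$ with respect to $P$. Let $\theta^*$ minimize $F$ on $\Theta$, and put
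$$\Delta(\theta)=\nabla F(\theta)^\top(\theta-\theta^*).$$
By convexity, $L(\theta)-\min_\Theta L\le\Delta(\theta)+C/n$. Since $\Delta$ is $Cn$-Lipschitz, rounding an estimate changes $\Delta$ by at most $C/n$.

For a probability measure $U$ and $f\ge0$, write $U(f)=\int f\,dU$ and $\mathrm{Ent}_U(f)=U(f\log f)-U(f)\log U(f)$. We use the following known facts.

(F1) A uniformly chosen iterate of projected stochastic gradient descent with $M$ observations satisfies $E\Delta\le CM^{-1/2}$. This is the linear regret bound of Zinkevich (2003).

(F2) Let a density on $\Theta$ be proportional to $\exp\{-\Psi(\theta)-p\|\theta\|^2/2\}$ with $\Psi$ convex. Then every $a$-Lipschitz function $V$ satisfies $\log Ee^{x(V-EV)}\le x^2a^2/(2p)$ for all real $x$ (Bobkov and Ledoux, 2000).

(F3) If $U(e^{xV})\le e^{x^2\nu/2}$ for all real $x$, then $U(fV)^2\le2\nu\,U(f)\,\mathrm{Ent}_U(f)$. This follows from the variational formula for entropy.

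(F4) If $U\le4U'$ as measures, then $\mathrm{Ent}_U(f)\le4\,\mathrm{Ent}_{U'}(f)$ (Holley and Stroock, 1987).

### 7.3 Proofs of Theorems

**Proof of Theorem 1.** The following lemma describes one round of either procedure.

**Lemma 1.** *Fix $\theta'$, $g$, $\kappa\in(0,1]$ and weights $w_i\ge0$. Let the $z_i$ be independent with laws $P_i$ on $\{\|z\|\le4\}$. Put $Q=\sum_iw_iP_i$, and let $\delta$ be the total mass of $(P-e^\kappa Q)^++(Q-e^\kappa P)^+$. Suppose either that $\gamma=8/\sqrt p$, or that $\sup_\Theta|D_z-D_{z'}|\le\gamma$ whenever $z,z'$ lie in the support of the same $P_i$. Then a draw $\theta$ from (3) satisfies*
$$E\Delta(\theta)\le C\big\{\kappa\Delta(\theta')+p/\lambda+\|g-\nabla F(\theta')\|+\delta+1/n\big\}.$$

We may assume that $n$ is large. If $m\le b$, all the data can be sent in one round and (F1) applies. So let $m>b$, and put $\bar\varepsilon=\sqrt{p\log n}/N$. Then $1/(2n)\le\bar\varepsilon\le n^{-1/2}$. Define
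$$e_t=m^{-1/2}(\bar\varepsilon\sqrt m)^{1-2^{-t}}=\varepsilon_t(N/\sqrt{\log n}).$$
We have $e_r\le\bar\varepsilon\,(2n)^{2^{-r}}$, which is at most $Cn^{-1/2}$ when $2^r\ge(\log n)/32$. Hence it suffices to treat $2^r\le(\log n)/16$. In that case $2^r\le m/16$, and the procedure is defined.

Condition on $\theta_{t-1}$ and $g$, and apply Lemma 1 with $Q=P$ and $\delta=0$. Here $p/\lambda=16\sqrt{p\log n}/(\kappa_tN_t)$. Also $E\|g-\nabla F(\theta_{t-1})\|\le C(km_t)^{-1/2}$. Therefore
$$E\Delta(\theta_t)\le C_1\big\{\kappa_tE\Delta(\theta_{t-1})+2^{r-t}(\bar\varepsilon/\kappa_t+n^{-1/2})\big\}, \tag{4}$$
where $C_1\ge1$ does not depend on $c_0$. Take $c_0=1/(4C_1)$. We claim that
$$E\Delta(\theta_t)\le C_22^{r-t}(e_t+n^{-1/2}) \tag{5}$$
for a sufficiently large constant $C_2\ge8C_1^2$. For $t=0$ this is (F1). For the induction step, note that $\kappa_t=c_0e_t/e_{t-1}\le c_0$ and $\bar\varepsilon/\kappa_t=e_t/c_0$. Each of the two terms on the right of (4) is then at most half of the right side of (5). Taking $t=r$ completes the proof. ∎

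**Proof of Theorem 2.** Take $b=\lceil p(\log n)^4\rceil$. As above, we may assume that $n$ is large and $m>b$. If $p>\log n$, Theorem 1 applies, so let $p\le\log n$. If $k\le n^{1/4}$, then $N\ge n^{3/4}$, and Theorem 1 gives the result with two rounds.

In the remaining case $k\ge K$. We run the stratified procedure with
$$r=\lceil\log_2(16p)\rceil,\qquad\bar\varepsilon=n^{-1/2-1/(16p)}.$$
The condition $2^r\le m/16$ holds because $m>b$.

With $x=1-z^\top\theta$ and $\alpha=H'(1-z^\top\theta')$, we have
$$D_z(\theta)=H(x)-\alpha x+\alpha^2/(2n).$$
This expression is 1-Lipschitz in $z$ and 6-Lipschitz in $\alpha$. It therefore varies by at most $\gamma=7h$ within a stratum. Condition on $\theta'$, $g$ and the stratum labels of the second and third batches. The pilot observations are then independent, and Lemma 1 applies with $Q=\sum_j\hat\pi_jP(\cdot\mid\text{stratum }j)$.

Let $\pi_j$ be the probability of stratum $j$. Its estimate uses $n_t=\lfloor k/K\rfloor m_t\ge c2^{t-r}n/K$ observations. Since $(y-x)^+\le y^2/(4x)$ for $x>0$,
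$$E\delta\le C\sum_{j:\pi_j>0}\frac{\mathrm{var}(\hat\pi_j)}{\kappa_t\pi_j}\le\frac{CK}{\kappa_tn_t}\le\frac{C2^{r-t}n^{-3/4}}{\kappa_t}.$$

By Chernoff's bounds, the following hold for all $j$ with probability at least $1-C/n$. First, $\hat\pi_j\le2\pi_j+C(\log n)/n_t$. Second, if $N_t\pi_j\ge16\log n$, stratum $j$ contains at least $N_t\pi_j/2$ pilot observations. Every stratum with positive weight contains a pilot observation, and $w\le1$ always. Thus $Ew\le C(N_t^{-1}+n_t^{-1})\log n$.

Since $N\ge2\sqrt{np}\,(\log n)^2$, $p\le\log n$ and $h\le30n^{-1/(16p)}$, it follows that
$$E(p/\lambda)\le C2^{r-t}\,hp(\log n)^{3/2}\,(N^{-1}+n^{-7/8})/\kappa_t\le C2^{r-t}\bar\varepsilon/\kappa_t .$$
So (4) and (5) hold with the present $\bar\varepsilon$ and $e_t=m^{-1/2}(\bar\varepsilon\sqrt m)^{1-2^{-t}}$. Finally, $e_r\le\bar\varepsilon\,n^{2^{-r}}\le n^{-1/2}$. ∎

**Proof of Theorem 3.** The proof has five steps.

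*Step 1: parameters.* Put $T=r+1$, $N=m+kB$ and $\varepsilon_t=\varepsilon_t(N)$. By Bertrand's postulate, choose an integer $A\ge2$ such that $A+1$ is prime, $A^\ell\ge n^7$ and $A+1\le4n^{7/\ell}$. Set
$$G=\ell(A+1)^2,\qquad\Lambda=C_0G^{11}(\log n)^6,\qquad J=\Big\lfloor\frac{p-1}{T(\ell+1)}\Big\rfloor\ge\frac p{4TG},$$
where $C_0\ge100$ is a large constant. It suffices to prove $R_r\ge c\varepsilon_r/\Lambda^3$. By (1) we may assume
$$\varepsilon_r\ge\Lambda^2n^{-1/2}. \tag{6}$$

Since $N\ge m+kp\ge2\sqrt{np}$, the sequence $\varepsilon_t$ decreases. We have $\varepsilon_1=N^{-1/2}(p/m)^{1/4}$, which is at most $n^{-1/2}$ if $p>m$. So (6) forces $p\le m$ and $N\le n/\Lambda^4$. It also gives
$$(\sqrt{pm}/N)^{2^{-t}}=\frac{\varepsilon_t}{\varepsilon_{t-1}}=\frac{\sqrt p}{N\varepsilon_t}\le\Lambda^{-2}\qquad(1\le t\le r).$$
In particular, $T\le2^r\le\log n$.

Put $q_1=1$. For $2\le t\le T+1$, let $q_t=A^{-\tau_t}$ be the largest power of $1/A$ that does not exceed $\sqrt p\,\varepsilon_{t-2}/\Lambda^2$. That number lies in $[n^{-1/2},1)$, so $1\le\tau_t\le\ell$. Define $\beta_t=10G^5q_{t+1}/q_t$ for $1\le t\le T$. The last display and the recursion for $\varepsilon_t$ give
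$$\beta_t\le\frac1\Lambda,\qquad q_1\beta_1^2\le\frac p{m\Lambda},\qquad q_t\beta_t^2\le\frac p{N\Lambda}\quad(t\ge2). \tag{7}$$

*Step 2: keys and gates.* A key is an element of $\{1,\ldots,A\}^\ell$. Write $v_{\le\tau}$ for its first $\tau$ coordinates. A chain consists of keys $v_1,\ldots,v_T$ and variables $x_1,\ldots,x_T\in\mathbb R^{\ell+1}$. The intended value of $x_t$ is
$$\bar v_t=\big(v_t,\ \|v_{t,\le\tau_{t+1}}\|^2\big)\in[0,G]^{\ell+1}.$$

For a level $t\ge2$, let $\omega=(w,u,\xi)$ be uniform on
$$\{1,\ldots,A\}^{\tau_t}\times\{0,\ldots,A\}^\ell\times\{0,\ldots,G-1\}.$$
Let $\psi(i)=I(i\equiv0)-I(i\equiv-1)$, with congruences modulo $A+1$. Define
$$a_v(\omega)=I(v_{\le\tau_t}=w)\,\psi(u^\top v-\xi)$$
and the affine function
$$\Gamma_\omega(x)=u^\top x_{\le\ell}-\xi+\tfrac12-G\big(x_{\ell+1}-2w^\top x_{\le\tau_t}+\|w\|^2\big),\q\ x\in\mathbb R^{\ell+1}.$$
Its partial derivatives are bounded by $G^2$ in absolute value. At level 1, put $a\equiv1$, $\Gamma\equiv1/2$ and $c_1=1$.

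**Lemma 2.** *Let $t\ge2$. Then $E_\omega a_va_{v'}=0$ for $v\ne v'$. The mean of $a_v(\omega)^2$ is at most $q_t$, whether it is taken over $\omega$ or over a uniform key $v$. For $\Gamma=\Gamma_\omega(\bar v_{t-1})$,*
$$|\Gamma|\ge\tfrac12,\qquad\Pr(\Gamma>0)\le q_t,\qquad c_t:=E\{a_{v_{t-1}}I(\Gamma>0)\}=\frac{q_tA}{(A+1)G}.$$

For $1\le e\le\ell+1$, define
$$\mu_{t,e}(v_t)=c_t^{-1}\Big[q_{t+1}\bar v_{t,e}+4G(\ell+1)\,E\big\{\partial_e\Gamma_\omega\,I(\Gamma_\omega(\bar v_t)>0)\big\}\Big]. \tag{8}$$
Here $\omega$ belongs to level $t+1$, and the expectation is omitted when $t=T$. Lemma 2 gives $|\mu_{t,e}|\le\beta_t$.

We use two kinds of random affine functions of $x=(x_1,\ldots,x_T)$. In both, $e$ is uniform on $\{1,\ldots,\ell+1\}$ and $\sigma\in\{-1,1\}$. All variables are independent except as stated.

- A *link* of level $t$ is $\varphi(x)=\Gamma_\omega(x_{t-1})-\sigma x_{t,e}/(4G)$, where $E(\sigma\mid\omega,e)=a_{v_{t-1}}(\omega)\,\mu_{t,e}(v_t)$.
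- An *anchor* of level $t$ is $\varphi(x)=\sigma(x_{t,e}-\zeta)$, where $\sigma$ is uniform and $\zeta$ is uniform on $[-2G,2G]$.

Writing $\varphi(x)=\varphi_0+\varphi_1^\top x$, we have $|\varphi_0|\le G^3$ and $\|\varphi_1\|\le G^3$.

*Step 3: the distribution.* Take $J$ chains, indexed by $\iota$. Put $\rho=1/(2G\sqrt p)$ and write $\theta=(\vartheta,\rho x^1,\ldots,\rho x^J)$, ignoring unused coordinates. A function $\varphi$ of chain $\iota$ is represented by the observation $Z$ that has first coordinate $2-2\rho\varphi_0/G^3$, has $-\varphi_1/G^3$ in block $\iota$, and is zero elsewhere. Then $\|Z\|\le4$, and $Z$ has at most $\ell+3$ nonzero coordinates. When $\vartheta=1/2$,
$$1-Z^\top\theta=\rho\,\varphi(x^\iota)/G^3. \tag{9}$$

The law of $Z$ is the following mixture. Each of $(2,0,\ldots,0)^\top$ and $(-1,0,\ldots,0)^\top$ has probability $1/3$. For each chain and each level $t$, a link has probability $1/(18JT)$ and an anchor has probability $q_{t+1}/(18JT)$. The remaining mass is placed at $Z=0$.

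**Lemma 3.** *For all keys and all $\theta\in\Theta$,*
$$L(\theta)-\min_\Theta L\ge\frac{c\,q_{T+1}}{TG^6\sqrt p}\cdot\frac1J\sum_\iota I\big(|x^\iota_{T,1}-v^\iota_{T,1}|\ge\tfrac12\big).$$

Draw all keys independently and uniformly. By conditioning on its randomness, we may take the protocol to be deterministic. Call the *design* all the variables that generate the observations, other than the keys and the signs of the links. The design is independent of the keys. We reveal the design, the center's signs and all earlier messages to every machine. This can only help the protocol.

*Step 4: one machine.* Fix a machine and a chain, and list the corresponding links by increasing level. Let $\sigma_j$ be their signs. Let $g_j$ be the mean of $\sigma_j$ given the keys and the design, and let $U$ be the uniform law on these signs. Their true density with respect to $U$ is $\prod_j(1+\sigma_jg_j)$.

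Let $\Pi_j$ be the product of the first $j$ factors, frozen when it first leaves $[1/2,2]$. Let $\Pi^{(d)}$ be its value at the end of level $d$, with $\Pi^{(0)}=1$. Then $\Pi^{(d)}$ is a density with values in $[1/4,4]$. It depends on the keys only through $v_1,\ldots,v_d$.

**Lemma 4.** *For all keys, $E\sum_jg_j^2\le TG/\Lambda$. The total variation distance between the true law of the signs and $\Pi^{(T)}U$ has mean at most $3n^{-3}$ over the design.*

**Lemma 5.** *Fix $1\le t\le r$, and let $\bar E$ denote the uniform average over $v_t,\ldots,v_T$. There is an event $\mathcal E$, determined by the design, the signs and $v_1,\ldots,v_{t-1}$, with the following properties. The mean of $U(\mathcal E)$ over the design is at most $m^2n^{-3}$. For every $d\ge t$ and every function $f\ge0$ of the signs that does not depend on $v_t,\ldots,v_T$,*
$$\bar E\big\{U(f\Pi^{(T)})-U(f\Pi^{(d)})\big\}^2\le C\,U(f)\Big\{\frac p{N\Lambda}\mathrm{Ent}_U(f)+U(fI_{\mathcal E})\Big\}.$$

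Let $\mathbb P$ be the joint law obtained by using $\Pi^{(T)}$ for every machine and chain, independently given the keys and the design. Since $kJ\le n$, Lemma 4 shows that $\mathbb P$ is within $3n^{-2}$ of the true law in total variation.

*Step 5: elimination of rounds.* Let $\mathbb P^{\iota,d}$ be the same law, except that every machine uses $\Pi^{(d)}$ for chain $\iota$. Let $\mathcal H_t$ consist of all keys, the design, the center's signs and the messages of the first $t$ rounds. Define $\eta_t(\iota)$ as the maximum, over $d\ge t$, of the total variation distance between the laws of $\mathcal H_t$ under $\mathbb P$ and $\mathbb P^{\iota,d}$.

The increments of $\Pi_j$ are orthogonal under $U$ and are bounded by $2|g_j|$. Lemma 4 therefore gives $\eta_0(\iota)\le2(TG/\Lambda)^{1/2}$.

Fix $\iota$, a round $t\ge1$, a depth $d\ge t$ and a value of $\mathcal H_{t-1}$. For a machine $i\ge2$, let $\mathcal A_{i,y}$ be the set of its sign configurations that produce its recorded messages and then the message $y$. A transcript restricts the machines' signs to a product of such sets. Hence the machines remain conditionally independent under each of our laws.

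Let $f_y$ be the probability of $\mathcal A_{i,y}$ as a function of the machine's signs in chain $\iota$, after averaging over its signs in the other chains. This function does not depend on the keys of chain $\iota$. Put $f=\sum_yf_y$. Under $\mathbb P$ and $\mathbb P^{\iota,d}$, the next message has probabilities proportional to $P_y=U(f_y\Pi^{(T)})$ and $P'_y=U(f_y\Pi^{(d)})$, respectively.

Let $h_i$ be the Euclidean distance between the square roots of these two probability vectors. Then
$$h_i^2\le\frac{4\sum_y(\sqrt{P_y}-\sqrt{P'_y})^2}{\sum_yP_y}\le\frac{64}{U(f)}\sum_y\frac{(P_y-P'_y)^2}{U(f_y)}.$$
By Lemma 5,
$$\bar Eh_i^2\le\Xi_{i,\iota}:=\frac C{U(f)}\Big\{\frac p{N\Lambda}\sum_y\mathrm{Ent}_U(f_y)+U(fI_{\mathcal E})\Big\}.$$

Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. So the distance between the two laws of $\mathcal H_t$ is at most
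$$\eta_{t-1}(\iota)+E_{\mathbb P}\min\Big\{1,\Big(\sum_ih_i^2\Big)^{1/2}\Big\}.$$
In this expectation, replace $\mathbb P$ by $\mathbb P^{\iota,t-1}$ at a cost of $\eta_{t-1}(\iota)$. Under the latter law, the keys $v_t,\ldots,v_T$ of chain $\iota$ are uniform and independent of the rest of $\mathcal H_{t-1}$. By Jensen's inequality we may then replace $h_i^2$ by $\Xi_{i,\iota}$. Changing back to $\mathbb P$ gives
$$\eta_t(\iota)\le3\eta_{t-1}(\iota)+\Big(E_{\mathbb P}\sum_i\Xi_{i,\iota}\Big)^{1/2}. \tag{10}$$

It remains to bound the last term on average over the chains. Under $\mathbb P$, let $\mathcal K_{i,\iota}$ be the relative entropy, with respect to $\Pi^{(T)}U$, of the law of machine $i$'s signs in chain $\iota$ given $\mathcal H_t$. By (F4) and $1/4\le\Pi^{(T)}\le4$,
$$\Xi_{i,\iota}\le C\,E_{\mathbb P}\Big(\frac p{N\Lambda}\mathcal K_{i,\iota}+I_{\mathcal E}\ \Big|\ \mathcal H_{t-1}\Big).$$

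Let $\mathcal A_i$ be the realized set $\mathcal A_{i,y}$. Given the keys and the design, the chains are independent. Superadditivity of relative entropy with respect to a product measure therefore gives
$$\sum_\iota\mathcal K_{i,\iota}\le-\log\mathbb P(\mathcal A_i\mid\text{keys, design}).$$
The product of these probabilities over $i$ is the probability of the transcript given $\mathcal H_0$. The transcript has at most $ktB$ bits, so $E_{\mathbb P}\sum_{i,\iota}\mathcal K_{i,\iota}\le ktB$. Moreover, $\mathbb P(\mathcal E)\le4m^2n^{-3}$. Since $kB\le N$ and $n\ge\Lambda^4$,
$$\frac1J\sum_\iota E_{\mathbb P}\sum_i\Xi_{i,\iota}\le C\Big(\frac{p\,krB}{N\Lambda J}+\frac1n\Big)\le\frac{CT^2G}\Lambda .$$
Now iterate (10), and use $T\le2^r\le\log n$. For $C_0$ large,
$$\frac1J\sum_\iota\eta_r(\iota)\le C3^rT(G/\Lambda)^{1/2}\le\frac18 .$$

Under $\mathbb P^{\iota,r}$, the key $v^\iota_T$ is independent of the output. So the event $|\hat x^\iota_{T,1}-v^\iota_{T,1}|<1/2$ has probability at most $1/A\le1/2$ under that law. Under the true law, its probability averaged over $\iota$ is at most $1/2+1/8+3n^{-2}\le3/4$. Lemma 3 and $q_{T+1}\ge\sqrt p\,\varepsilon_r/(A\Lambda^2)$ now give
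$$R_r\ge\frac{c\,\varepsilon_r}{TG^7\Lambda^2}\ge\frac{c\,\varepsilon_r}{\Lambda^3}.$$
∎

**Proof of Corollary 1.** The upper bound is Theorem 2. For the lower bound we may assume that $q$, and hence $n$, exceeds a constant depending on $a$. Since $R_r$ is nonincreasing in $r$, it suffices to consider $1\le r\le\log_2q$.

Choose a power of two $k$ with $k\le\sqrt{n/B}<2k$. Then $k\ge n^{1/5}$ and $kB\le m\le2\sqrt{nB}$. It follows that
$$\varepsilon_r(m+kB)\ge\tfrac14\,n^{-1/2}(p/B)^{1/2}\,k^{2^{-r}/2}.$$
The integer $\ell=\lfloor q/(r+1)\rfloor-3$ is admissible in Theorem 3 and is at least $q/(4\log_2q)$. Therefore $R_r\le C_*n^{-1/2}$ implies
$$2^{-r}\le C_a\Big(\frac1\ell+\frac{\log\log n}{\log n}\Big)\le C'_a\frac{\log_2q}q .$$
Taking logarithms proves the claim. ∎

**Proof of Corollary 2.** Apply Theorem 1 with the largest admissible $b$, and Theorem 3 with $\ell=\lfloor\log n\rfloor$. In both bounds the second term is $n^{-1/2+D/2+o(1)}$, where
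$$D=\alpha-(1-2^{-r})\max(1-\alpha,\ 3\alpha-1).$$
This is positive on the stated interval and negative outside its closure. ∎

### 7.4 Proofs of Lemmas

**Proof of Lemma 1.** The function $D_z$ is convex and 4-Lipschitz, and $0\le D_z\le8$ on $\Theta$. Put
$$W_z(\theta)=D_z(\theta^*)+\nabla D_z(\theta)^\top(\theta-\theta^*),\qquad\bar D=\int D_z(\theta^*)\,dP(z).$$
Convexity gives $0\le D_z(\theta)\le W_z(\theta)\le16$. Also $\bar D=F(\theta^*)-F(\theta')+\Delta(\theta')\le\Delta(\theta')$.

Write (3) as $e^{-\Psi}$. The vector field $(\theta-\theta^*)e^{-\Psi}$ has nonnegative outward flux on the unit sphere. By the divergence theorem, $E\nabla\Psi(\theta)^\top(\theta-\theta^*)\le p$. Since $\theta^\top(\theta-\theta^*)\ge-1/4$ and $\int D_z(\theta^*)\,dQ\le e^\kappa\bar D+8\delta$, we obtain
$$E\sum_iw_iW_{z_i}(\theta)\le\frac{2p}\lambda-e^{-2\kappa}Eg^\top(\theta-\theta^*)+e^\kappa\bar D+8\delta. \tag{11}$$

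Let $\pi$ be the distribution (3). Let $\pi'$ be the same distribution with $z_i$ replaced by an independent copy $z_i'$. Then
$$d\pi/d\pi'=e^V/\pi'(e^V),\qquad V=\lambda w_i(D_{z_i'}-D_{z_i}).$$
Under $\pi'$, the variable $V-\pi'(V)$ is sub-Gaussian with variance parameter $(\lambda w\gamma)^2=\kappa^2/(4\log n)$. This follows from (F2) under the first hypothesis on $\gamma$, and from Hoeffding's lemma under the second. Hence, outside a set of $\pi'$-probability at most $1/n$,
$$\log(d\pi/d\pi')\ge-\kappa/\sqrt2-\kappa^2/(8\log n)\ge-\kappa .$$
It follows that $\pi'(W_{z_i})\le e^\kappa\pi(W_{z_i})+16/n$.

Take expectations, interchange $z_i$ and $z_i'$ on the left, and sum with weights $w_i$. Since $Q$ has mass at most $e+\delta$,
$$E\int W_z(\theta)\,dP\le e^\kappa E\int W_z(\theta)\,dQ+16\delta\le e^{2\kappa}E\sum_iw_iW_{z_i}(\theta)+C(\delta+1/n).$$
The left side equals $\bar D+E\Delta(\theta)-E\nabla F(\theta')^\top(\theta-\theta^*)$. Substituting (11) gives
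$$E\Delta(\theta)\le(e^{3\kappa}-1)\bar D+2\|g-\nabla F(\theta')\|+C(p/\lambda+\delta+1/n).$$
∎

**Proof of Lemma 2.** Modulo the prime $A+1$, the variable $\xi$ is uniform. For $v\ne v'$, the variable $u^\top(v-v')$ is uniform as well. So the pair $(u^\top v-\xi,\ u^\top v'-\xi)$ is uniform, and it is independent of $w$. Since $\psi$ has mean zero, orthogonality follows. The bounds on $a_v^2$ hold because $v_{\le\tau_t}=w$ has probability $q_t$ under either average.

For $v=v_{t-1}$,
$$\Gamma=u^\top v-\xi+\tfrac12-G\|v_{\le\tau_t}-w\|^2 .$$
This is an integer plus $1/2$. Since $0\le u^\top v<G$, it is positive exactly when $w=v_{\le\tau_t}$ and $\xi\le u^\top v$. Finally,
$$\sum_{\xi=0}^{u^\top v}\psi(u^\top v-\xi)=I(u^\top v\not\equiv-1).$$
The right side has mean $A/(A+1)$, because $u^\top v$ is uniform modulo $A+1$. ∎

**Proof of Lemma 3.** The two atoms of probability $1/3$ contribute $1/2+|\vartheta-1/2|/3$ to the risk. Links and anchors have total probability at most $1/9$, and their first coordinates lie in $[1,3]$. So replacing $\vartheta$ by $1/2$ does not increase $L$.

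By (9), the resulting risk is a constant plus $\rho(18JTG^3)^{-1}\sum_\iota\Phi_\iota(x^\iota)$. For each chain,
$$\Phi(x)=\sum_tE\{\varphi_t(x)\}^++\sum_{t,e}\frac{q_{t+1}}{\ell+1}\chi(x_{t,e}),$$
where $\varphi_t$ is a link of level $t$ and $\chi(y)=E|y-\zeta|/2$. On $[-2G,2G]$ we have $\chi'(y)=y/(4G)$.

At $x=\bar v$, every link has absolute value at least $1/4$ and has the sign of its gate $\Gamma$. Thus $\Phi$ is differentiable there, and
$$\frac{\partial\Phi}{\partial x_{t,e}}(\bar v)=\frac{q_{t+1}\bar v_{t,e}-c_t\mu_{t,e}(v_t)}{4G(\ell+1)}+E\big\{\partial_e\Gamma_\omega\,I(\Gamma_\omega(\bar v_t)>0)\big\}=0$$
by (8). As before, the expectation is absent when $t=T$.

Every term of $\Phi$ lies above its tangent at $\bar v$. Keeping only the excess of $\chi(x_{T,1})$ over its tangent, we get
$$\Phi(x)-\Phi(\bar v)\ge\frac{q_{T+1}}{32G(\ell+1)}\,I\big(|x_{T,1}-v_{T,1}|\ge\tfrac12\big).$$
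The point $(1/2,\rho\bar v^1,\ldots,\rho\bar v^J)$ has squared norm at most $1/4+\rho^2pG^2=1/2$, so it lies in $\Theta$. Comparing $\theta$ with this point and using $\ell+1\le G$ proves the lemma. ∎

**Proof of Lemma 4.** By (7), $S=\sum_jg_j^2$ is a sum of $m$ independent variables in $[0,\Lambda^{-2}]$, one for each observation of the machine. Lemma 2 and (7) give
$$ES\le\frac m{18JT}\sum_tq_t\beta_t^2\le\frac{TG}\Lambda .$$
Put $S_0=1/(24\log n)$, so that $4ES\le S_0$. Then
$$\Pr(S>S_0)\le\exp(-\Lambda^2S_0+2\Lambda^2ES)\le n^{-3}.$$

Fix a design with $S\le S_0$. By Hoeffding's maximal inequality, all partial sums of $(\sigma_j-g_j)g_j$ lie in $[-1/2,1/2]$, except with probability at most $2e^{-1/(8S_0)}=2n^{-3}$. Also
$$|\log(1+\sigma_jg_j)-(\sigma_j-g_j)g_j|\le2g_j^2,$$
and $1/2+2S_0<\log2$. So under the true law the product is frozen with probability at most $3n^{-3}$. The two densities agree whenever it is not frozen. ∎

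**Proof of Lemma 5.** Regard functions of $v_t,\ldots,v_T$ as vectors with inner product $\langle\phi,\phi'\rangle=\bar E\phi\phi'$. Write $\Pi_j-\Pi_{j-1}=\sigma_jb_j$, where
$$b_j=\Pi_{j-1}\,g_j\,I(\text{the product is not yet frozen}).$$
Given the design, the vector $b_j$ is determined by the signs before $j$. It satisfies $|b_j|\le2|g_j|$. From now on, consider only links of levels greater than $t$. The key $v$ in the factor $a_v(\omega_j)$ of such a link is among those averaged by $\bar E$. Lemma 2 and (7) therefore give $\|b_j\|^2\le4p/(N\Lambda)$.

Condition on the type, chain and level of every observation, and let the signs have law $U$. For $j'<j$,
$$\langle b_{j'},b_j\rangle=\bar E\{\phi\,a_v(\omega_j)\},$$
where $|\phi|\le1$ and $\phi$ is independent of $\omega_j$. By the orthogonality in Lemma 2, this inner product has second moment at most $A^{-\ell}\le n^{-7}$ over $\omega_j$.

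Let $j^*$ be the first $j$ such that $|\langle b_{j'},b_j\rangle|>n^{-2}$ for some $j'<j$. Let $\mathcal E$ be the event that such a $j$ exists. Markov's inequality and a union bound give $EU(\mathcal E)\le m^2n^{-3}$.

Now fix the design. The index $j^*$ is predictable from the signs. By Gershgorin's theorem, the Gram matrix of the vectors $b_j$ with $j<j^*$ has norm at most
$$\frac{4p}{N\Lambda}+\frac m{n^2}\le\nu:=\frac{5p}{N\Lambda},$$
where we used $N\le n/\Lambda^4$.

Let $M$ be the sum of $\sigma_jb_j$ over the links with $j<j^*$ and level greater than $d$. For any fixed unit vector $\phi$, the variable $\langle\phi,M\rangle$ is a sum of uniform signs with predictable coefficients whose squares add up to at most $\nu$. Hence $U(e^{x\langle\phi,M\rangle})\le e^{x^2\nu/2}$ for all real $x$. Applying (F3) and maximizing over $\phi$ gives
$$\|U(fM)\|^2\le2\nu\,U(f)\,\mathrm{Ent}_U(f).$$

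Finally, $\Pi^{(T)}-\Pi^{(d)}-M$ is a difference of two values of the frozen product, and it vanishes outside $\mathcal E$. Its absolute value is therefore at most $4I_{\mathcal E}$. The lemma follows because $U(fI_{\mathcal E})^2\le U(f)\,U(fI_{\mathcal E})$. ∎
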